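# A simplified bundle method with optimal superlinear convergence for upper-$C^2$ problems and almost every linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Petra proved that the accumulation points of their simplified bundle method are KKT points when the objective is upper-$C^2$, the constraints are smooth and LICQ holds. We extend the method by a deterministic refinement stage that uses the same first-order oracle. Their conclusion remains valid for every problem. For almost every linear cost vector, the same hypotheses give much more: the whole sequence converges Q-superlinearly to a strict local minimizer, and the error after $k$ iterations is eventually at most $k^{-k/(n+2)}$. No Kurdyka–Łojasiewicz property, semismoothness, second-order condition or strict complementarity is assumed. Accuracy $\varepsilon$ therefore costs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ oracle calls. We prove that no first-order algorithm can improve this order.

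**Keywords:** Nonsmooth optimization; Upper-$C^2$; Sequential quadratic programming; Superlinear convergence; Oracle complexity

## 1 Introduction

This paper studies problems of the form
$$
\underset{x}{\text{minimize}}\ \ r_v(x):=r(x)+v^Tx\qquad\text{subject to}\quad c(x)=0,\quad x\in X:=\{x:0\le x\le x_u\},\tag{1.1}
$$
where $x_u\in\mathbb R^n$ has positive entries, $c$ is a smooth map into $\mathbb R^m$, and $v\in\mathbb R^n$ is a linear cost. The function $r$ is upper-$C^2$, and may be nonsmooth and nonconvex. It is known only through an oracle that returns its value and one arbitrary Clarke subgradient.

### 1.1 Two-stage problems and the simplified bundle method

Problem (1.1) models two-stage programs such as smoothed security-constrained optimal power flow. There, one oracle call requires solving all second-stage problems, so the number of calls is the relevant cost. Wang and Petra [1] proposed a method that keeps a single linearization of $r$ and linearizes the constraints. Their main theorem states that every accumulation point is a KKT point, provided the linear independence constraint qualification (LICQ) holds at the accumulation points. It does not assert that the sequence converges, gives no rate, and allows limits that are not local minimizers.

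We add at most $2n+2$ oracle calls to each iteration and retain the conclusion of [1] for every $v$. For all $v$ outside a Lebesgue null set, which depends only on $r$, $c$ and $X$, we prove that the iterates converge to a strict local minimizer $\bar x$ and that
$$
\|x_k-\bar x\|\le k^{-k/(\ell+2)}\qquad\text{for all large }k .
$$
Here $\ell\le n-m$ is the dimension of the active manifold (Theorem 3.10). Conversely, for every first-order algorithm there is an instance on which, for almost every $v$ in an interval, the error after $N$ calls is eventually at least $N^{-7N}$ (Theorem 4.1).

### 1.2 Convergence rates in nonsmooth optimization

The closest earlier results are those of Wang and Petra [1, 2, 3]. In [3] they weaken LICQ to the Mangasarian–Fromovitz condition for subsequential convergence. They also obtain local rates when a potential function has the Kurdyka–Łojasiewicz (KL) property. Recent descent methods for upper-$C^2$ functions treat submanifolds [4] and closed sets with a computable projection [5].

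Superlinear convergence usually rests on structure at the solution, such as semismoothness [6] or a smooth active manifold [7]. Explicit rates of the form $k^{-ck}$ are known for quasi-Newton methods on smooth strongly convex functions with a Lipschitz Hessian [8]. Generic perturbations are known to provide good structure for smooth [9] and semialgebraic [10] data. Davis and Jiang [11] obtain a local $O(\log^3(1/\varepsilon))$ bound for generic linear tilts of semialgebraic functions, which need not be upper-$C^2$. A general upper-$C^2$ function has none of this structure, and we know of no earlier superlinear rate for the whole class.

Our analysis combines two classical tools. The first is Minty's Lipschitz parametrization of a subdifferential [12], used to obtain almost-everywhere differentiability as in Mignot [13]. The second is Dorronsoro's square-function estimate [14], which measures how closely a Lipschitz map resembles an affine one at each scale. It supplies the explicit rate although no modulus of continuity for second derivatives is available.

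The components of the refinement stage are also borrowed. They are threshold identification of active constraints [15], trial steps along spanning directions [16], difference quotients at the scale of the residual [17], negative curvature steps [18], and second-order corrections [19].

Section 2 fixes notation and identifies the null set. Section 3 presents the algorithm and its analysis. Section 4 gives examples and the lower bound, and Section 5 concludes.

## 2 Problem description, preliminaries and regularization

### 2.1 Preliminaries and notations

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $\partial$ for the Clarke subdifferential, and $N_X$ for the normal cone. The matrix $\nabla c(x)$ is $n\times m$. The letter $C$ denotes constants that may change between occurrences and may depend on the problem and the run, but not on $k$. The following is assumed throughout.

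**Assumption 2.1.** On an open set containing $X$, the function $r$ is upper-$C^2$ and $c$ has a locally Lipschitz Jacobian.

By [20, Theorems 10.31 and 10.33], there are a bounded open convex set $O\supset X$ and $\rho>0$ such that $r$ and $\nabla c$ are Lipschitz on $O$ and $r-\frac\rho2\|\cdot\|^2$ is concave there. Hence $\partial r$ is bounded and outer semicontinuous on $O$, and
$$
r(x')\le r(x)+g^T(x'-x)+\tfrac\rho2\|x'-x\|^2\quad(g\in\partial r(x)),\qquad r'(x;a)=\min_{g\in\partial r(x)}g^Ta .\tag{2.1}
$$
A feasible $x$ is a *KKT point* if $0\in\partial r_v(x)+\nabla c(x)\lambda+N_X(x)$ for some $\lambda$. Let $I(x)$ be the set of active bounds. LICQ holds at a feasible $x$ if the columns of $\nabla c(x)$ and the vectors $e_i$, $i\in I(x)$, are linearly independent.

A *face* is an index set $A$ together with values $b_i\in\{0,(x_u)_i\}$ for $i\in A$. Put $\sigma_i=1$ if $b_i=0$, and $\sigma_i=-1$ otherwise. Let $D$ be the projector onto the coordinates outside $A$, and let $J(x)=D\nabla c(x)$. Wherever $J$ has rank $m$, define
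$$
W=J(J^TJ)^{-1},\qquad P=D-WJ^T,\qquad a_i=\sigma_i\,(e_i-W\nabla c^Te_i)\quad(i\in A).
$$
These functions of $x$ are locally Lipschitz. The matrix $P$ is the orthogonal projector onto $\{d:d_A=0,\ \nabla c^Td=0\}$. The direction $a_i$ leaves bound $i$ and satisfies $\nabla c^Ta_i=0$. Any vector $u$ with $u_i=\sigma_i\zeta_i$ for $i\in A$ decomposes as
$$
u=\sum_{i\in A}\zeta_ia_i+u'+W\nabla c^Tu,\qquad u'\in\operatorname{range}P .\tag{2.2}
$$
Let $\Pi$ be two consecutive applications of the Newton correction $x\mapsto x-W(x)c(x)$. Near a feasible point where $J$ has rank $m$, Taylor's formula gives
$$
\Pi(x)_A=x_A,\qquad\|\Pi(x)-x\|\le C\|c(x)\|,\qquad\|c(\Pi(x))\|\le C\|c(x)\|^4 .\tag{2.3}
$$

### 2.2 Regularization by a linear cost

For a given face, let $\mathcal M=\{x\in O:x_A=b_A,\ c(x)=0,\ \operatorname{rank}J(x)=m\}$ and $\ell=n-m-|A|$. Near any point of $\mathcal M$ there is a set $S$ of $\ell$ indices outside $A$ for which $\Psi(x)=(x_S,c(x),x_A-b_A)$ is a diffeomorphism whose inverse has a Lipschitz derivative.

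We call $\chi(y)=\Psi^{-1}(y,0,0)$, restricted to a small closed ball $\bar U\subset\mathbb R^\ell$ with interior $U$, a *chart*. It satisfies $\chi(y)_S=y$ and $\operatorname{range}\chi'(y)=\operatorname{range}P(\chi(y))$. For $x$ near any point of $\chi(U)$,
$$
\|x-\chi(x_S)\|\le C\big(\|c(x)\|+\|x_A-b_A\|\big).\tag{2.4}
$$
For each face, fix countably many charts whose sets $\chi(U)$ cover $\mathcal M$. When $\ell=0$, a chart is a single point and the statements about maps on $\mathbb R^\ell$ are vacuous.

The iterates will generally lie off $\mathcal M$. Part (b) below relates their subgradients to those of the reduced objective.

**Lemma 2.2.** *For each chart there are a constant $L$ and a nonexpansive map $\hat y:\mathbb R^\ell\to\bar U$, both independent of $v$, with the following properties. Put $R=r_v\circ\chi$ and*
$$
\hat g(\xi)=(L+1)\hat y(\xi)-\xi+\chi'(\hat y(\xi))^Tv .
$$

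*(a) For all $\xi$ and all $y\in\bar U$, $\ R(y)\le R(\hat y(\xi))+\hat g(\xi)^T(y-\hat y(\xi))+C\|y-\hat y(\xi)\|^2$.*

*(b) If $x\in O$, $g\in\partial r_v(x)$ and $y\in\bar U$, then $\xi=(L+1)y-\chi'(y)^T(g-v)$ satisfies*
$$
\|\hat y(\xi)-y\|+\|\hat g(\xi)-\chi'(y)^Tg\|\le C\|x-\chi(y)\|^{1/2}.
$$

*(c) The fibers $\hat y^{-1}(y)$, $y\in U$, are nonempty and convex, and are uniformly bounded over compact subsets of $U$.*

*Proof.* Let $f=r\circ\chi$, $g^0\in\partial r(x)$ and $\delta=\|x-\chi(y)\|$. Apply (2.1) at $x$ with $x'=\chi(y')$, and use the Lipschitz continuity of $r$, $\chi$ and $\chi'$. This gives a constant $L$, depending only on $r$ and $\chi$, such that
$$
f(y')\le f(y)+(g^0)^T\chi'(y)(y'-y)+\tfrac L2\|y'-y\|^2+C\delta\qquad(y'\in\bar U).
$$
Let $\psi=\frac L2\|\cdot\|^2-f$ on $\bar U$ and $\psi=+\infty$ elsewhere. With $q=Ly-\chi'(y)^Tg^0$, the inequality reads
$$
\psi(y')\ge\psi(y)+q^T(y'-y)-C\delta .\tag{2.5}
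$$
The case $\delta=0$ shows that $\psi$ is convex. Let $\hat y$ be its proximal map. It is nonexpansive, and $\hat y^{-1}(y)=y+\partial\psi(y)$, which proves (c). Writing $\hat y=\hat y(\xi)$, we have
$$
\psi(y')\ge\psi(\hat y)+(\xi-\hat y)^T(y'-\hat y).\tag{2.6}
$$
Rewriting (2.6) in terms of $f$ and adding the Taylor estimate for $v^T\chi$ proves (a).

For (b), take $g^0=g-v$, so that $\xi=y+q$. Adding (2.5) at $y'=\hat y$ and (2.6) at $y'=y$ gives $\|\hat y-y\|^2\le C\delta$. Finally,
$$
\hat g(\xi)-\chi'(y)^Tg=(L+1)(\hat y-y)+(\chi'(\hat y)-\chi'(y))^Tv .\qquad\square
$$

For a Lipschitz map $\Phi$ on $\mathbb R^\ell$, define its deviation from linearity at scale $t$ by
$$
\omega_\Phi(\xi,t)=\min_{\Lambda\text{ linear}}\ \max_{\|u\|\le1}\Big\|\frac{\Phi(\xi+tu)-\Phi(\xi)}{t}-\Lambda u\Big\| .
$$
The next lemma is a consequence of Dorronsoro's estimate [14]. A direct proof is given in Appendix A.

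**Lemma 2.3.** *For almost every $\xi$, the map $\Phi$ is differentiable at $\xi$, and $\sum_k\omega_\Phi(\xi,s_k)^{\ell+2}<\infty$ for every positive sequence with $s_{k+1}\le s_k/2$.*

For each chart we use the Lipschitz map $\Phi=(\hat y,\chi'\circ\hat y)$, which does not depend on $v$. Call $v$ *generic* if the following hold for every chart and every zero $\bar\xi$ of $\hat g$:

- **(G1)** The conclusion of Lemma 2.3 holds for $\Phi$ at $\bar\xi$.
- **(G2)** The matrix $\hat g'(\bar\xi)$ is invertible.
- **(G3)** At $\bar x=\chi(\hat y(\bar\xi))$, we have $r_v'(\bar x;a_i(\bar x))\ne0$ for all $i\in A$.

**Proposition 2.4.** *Almost every $v\in\mathbb R^n$ is generic.*

*Proof.* It suffices to treat one chart. Let $Z$ be the complement of $S$, and define the locally Lipschitz map $V:\mathbb R^\ell\times\mathbb R^{n-\ell}\to\mathbb R^n$ by
$$
V(\xi,w)_S=\xi-(L+1)\hat y(\xi)-\chi_Z'(\hat y(\xi))^Tw,\qquad V(\xi,w)_Z=w .
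$$
Then $\hat g(\xi)=0$ if and only if $v=V(\xi,v_Z)$. A locally Lipschitz map between spaces of equal dimension sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set [21, Chapters 2–3].

The pairs $(\xi,w)$ violating (G1) form a null set. At all other pairs $V$ is differentiable, and $V'$ is block triangular with diagonal blocks $-\hat g'(\xi)$ and the identity. Thus (G1) and (G2) hold for almost every $v$.

For $i\in A$ and $x=\chi(\hat y(\xi))$, consider the Borel function
$$
(\xi,w)\mapsto r'(x;a_i(x))+V(\xi,w)^Ta_i(x).
$$
Since $\chi_i$ is constant, this function is affine in $w_i$ with slope $\sigma_i\neq0$. Its zero set is null by Fubini's theorem, and so is the image of that set under $V$. This proves (G3). $\square$

## 3 Refined simplified bundle algorithm

### 3.1 Algorithm description

Each iteration starts from the subproblem of [1],
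$$
\underset{d}{\text{minimize}}\ \ g_k^Td+\tfrac\alpha2\|d\|^2\qquad\text{subject to}\quad c(x_k)+\nabla c(x_k)^Td=0,\quad x_k+d\in X .\tag{3.1}
$$
Its solution $d_k$ satisfies
$$
g_k+\alpha d_k+\nabla c(x_k)\lambda_k+\nu_k=0,\qquad\nu_k\in N_X(x_k+d_k).\tag{3.2}
$$
Progress is measured by $\phi(x)=r_v(x)+\theta\|c(x)\|_1$. The line search involves only the constraints:
$$
\theta\|c(x_k+\beta d_k)\|_1\le(1-\beta)\theta\|c(x_k)\|_1+\tfrac14\alpha\beta\|d_k\|^2 .\tag{3.3}
$$

**Algorithm 1.** Choose $x_0\in X$, $\alpha,\theta,\gamma>0$, $\eta>1$, and positive numbers $\tau_k\to0$. For $k=0,1,\dots$:

1. Solve (3.1) with some $g_k\in\partial r_v(x_k)$. If it is inconsistent, take any $x_{k+1}\in X$, for instance from the restoration phase of [1], and start the next iteration.
2. If $\theta<\|\lambda_k\|_\infty+\gamma$, set $\theta=\|\lambda_k\|_\infty+2\gamma$. Let $\beta_k$ be the largest of $1,\frac12,\frac14,\dots$ satisfying (3.3), and put $x_k^+=x_k+\beta_kd_k$.
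3. If $r_v(x_k^+)>r_v(x_k)+\beta_kg_k^Td_k+\frac\alpha2\beta_k^2\|d_k\|^2$, reject the step, replace $\alpha$ by $\eta\alpha$, and return to step 1.
4. Put $t_k=\max\{\|d_k\|^{1/3},\tau_k\}$. Move every component of $x_k$ that is within $t_k$ of a bound to its nearest bound. This defines a face, with index set $A_k$, and a point $\hat x_k$. For this face, set $p_k=\Pi(\hat x_k)$ and $P_k=P(p_k)$, take $\tilde g_k\in\partial r_v(p_k)$, and define
$$
q_{k,j}(t)=\begin{cases}\Pi(p_k+tP_ke_j),&j\notin A_k,\\ \Pi(p_k+t\sigma_je_j),&j\in A_k.\end{cases}
$$
5. Put $\varrho_k=\|P_k\tilde g_k\|+\|p_k-x_k\|$, replacing it by $t_k$ if it is zero. Form the matrix $B_k$ with $B_ke_j=0$ for $j\in A_k$ and
$$
B_ke_j=\big(P(q)g-P_k\tilde g_k\big)/\varrho_k,\qquad q=q_{k,j}(\varrho_k),\quad g\in\partial r_v(q),\qquad j\notin A_k .
$$
6. Put $M_k=P_kB_kP_k+\mathrm{Id}-P_k$. If the symmetric part of $M_k$ is positive definite, set $s_k=-M_k^{-1}P_k\tilde g_k$. Otherwise set $s_k=t_ku_k$, where $u_k$ is a unit eigenvector for the smallest eigenvalue of the symmetric part. Put $z_k=\Pi(p_k+s_k)$.
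7. The *candidates* are $x_k^+$ and those of $z_k,q_{k,1}(t_k),\dots,q_{k,n}(t_k)$ that lie within $\sqrt{t_k}$ of $x_k$. Let $x_{k+1}$ be a candidate with the least value of $\phi$.

If the construction of a point in steps 4–7 meets a rank-deficient $J$ or leaves $X$, that point and everything depending on it are omitted.

Steps 1–3 are the iteration of [1], with one acceptance test, a slightly stricter line search, and a minimum increment for $\theta$. Apart from rejections, an iteration with a consistent subproblem uses at most $2n+3$ oracle calls. The refinement stage has two radii. The radius $t_k$ will be much larger than the error and serves to leave points that are not minimizers. The radius $\varrho_k$ will be comparable to the error and produces the rate.

### 3.2 Convergence analysis

The analysis in [1] takes the subproblems to be consistent and uses LICQ to bound the multipliers. We need only the following.

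**Assumption 3.1.** Subproblem (3.1) is consistent for all large $k$, the multipliers $\lambda_k$ are bounded, and LICQ holds at one accumulation point of $\{x_k\}$.

**Lemma 3.2.** *The line search terminates, only finitely many steps are rejected, and $\alpha$ is bounded. Under Assumption 3.1, $\theta$ is eventually constant, and there is $\kappa>0$ such that*
$$
\phi(x_k)-\phi(x_{k+1})\ge\kappa\big(\|d_k\|^2+\|c(x_k)\|_1\big)\qquad\text{for all large }k.\tag{3.4}
$$

*Proof.* For some $H>0$,
$$
\|c(x_k+\beta d_k)\|_1\le(1-\beta)\|c(x_k)\|_1+\tfrac H2\beta^2\|d_k\|^2 .
$$
Hence $\beta_k\ge\min\{1,\alpha/(4\theta H)\}$. By (2.1), no step is rejected once $\alpha\ge\rho$. Each increase of $\theta$ exceeds $\gamma$, so bounded multipliers allow only finitely many increases.

Multiplying (3.2) by $d_k$ and using $\nu_k^Td_k\ge0$ gives $g_k^Td_k\le-\alpha\|d_k\|^2+\lambda_k^Tc(x_k)$. Together with step 3, (3.3) and $\theta\ge\|\lambda_k\|_\infty+\gamma$, this yields
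$$
\phi(x_k)-\phi(x_k^+)\ge\beta_k\big(\tfrac\alpha4\|d_k\|^2+\gamma\|c(x_k)\|_1\big).
$$
Step 7 ensures $\phi(x_{k+1})\le\phi(x_k^+)$. $\square$

**Lemma 3.3.** *Assumption 3.1 holds if every accumulation point is feasible and satisfies LICQ.*

*Proof.* Consider a subsequence with $x_k\to\bar x$, and use the face of the bounds active at $\bar x$. The step $d=-W(x_k)c(x_k)$ solves the linearized equations, leaves the components in $I(\bar x)$ unchanged, and tends to zero. So (3.1) is eventually consistent along the subsequence.

Suppose that $\|\lambda_k\|\to\infty$ along it. Divide (3.2) by $\|\lambda_k\|$ and pass to a further subsequence with $d_k\to\bar d$. In the limit,
$$
\nabla c(\bar x)\lambda+\nu=0,\qquad\|\lambda\|=1,\qquad\nu\in N_X(\bar x+\bar d),\qquad\nabla c(\bar x)^T\bar d=0 .
$$
Then $\nu^T\bar d=0$, so $\nu\in N_X(\bar x)$. This contradicts LICQ. Compactness of $X$ completes the proof. $\square$

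Assumption 3.1 is in force from now on.

**Lemma 3.4.** *For every $v$, the sequences $d_k$, $t_k$ and $x_{k+1}-x_k$ tend to zero, and every accumulation point is a KKT point.*

*Proof.* Summing (3.4) gives $d_k\to0$ and $c(x_k)\to0$. Hence $t_k\to0$ and $\|x_{k+1}-x_k\|\le\max\{\|d_k\|,\sqrt{t_k}\}\to0$. The KKT condition follows by passing to the limit in (3.2), because $\partial r_v$ and $N_X$ have closed graphs. $\square$

In Lemmas 3.5–3.9, $v$ is generic, $\bar x$ is an accumulation point satisfying LICQ, and $\Delta_k=\|x_k-\bar x\|$.

**Lemma 3.5.** *The sequence $\{x_k\}$ converges to $\bar x$, and $\Delta_k=o(t_k)$.*

*Proof.* We claim that there are $C,\epsilon_0>0$ such that, for all large $k$,
$$
\Delta_k\le\epsilon_0\quad\Longrightarrow\quad\Delta_k\le C\|d_k\|^{1/2}.\tag{3.5}
$$
Otherwise there are indices $k_i\to\infty$ with $i\|d_{k_i}\|^{1/2}<\Delta_{k_i}\le1/i$. Restrict to these indices. After a further selection, the bounds active at $x_k+d_k$ form a fixed face, with $A\subset I(\bar x)$ and $b_A=\bar x_A$. By LICQ, $\bar x=\chi(\bar y)$ with $\bar y\in U$ for one of the charts of this face.

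Put $y_k=(x_k)_S$. The constraints of (3.1) and (2.4) give $\|x_k-\chi(y_k)\|\le C\|d_k\|$. Moreover $\chi'(y_k)^T\nu_k=0$ and $\chi'(y_k)^T\nabla c(\chi(y_k))=0$. So (3.2) gives $\|\chi'(y_k)^Tg_k\|\le C\|d_k\|$.

The points $\xi_k$ from Lemma 2.2(b) therefore converge to $\bar\xi=(L+1)\bar y+\chi'(\bar y)^Tv$, and
$$
\|\hat y(\xi_k)-y_k\|+\|\hat g(\xi_k)\|\le C\|d_k\|^{1/2}.
$$
In particular $\hat y(\bar\xi)=\bar y$ and $\hat g(\bar\xi)=0$. By (G2), $\|\xi_k-\bar\xi\|\le C\|\hat g(\xi_k)\|$. It follows that $\|y_k-\bar y\|\le C\|d_k\|^{1/2}$, and then that $\Delta_k\le C\|d_k\|^{1/2}$. This contradiction proves (3.5).

For large $k$, (3.5) and Lemma 3.4 show that $\Delta_k\le\epsilon_0$ implies $\Delta_k\le\epsilon_0/2$, and hence $\Delta_{k+1}\le\epsilon_0$. Thus $\Delta_k\le C\|d_k\|^{1/2}\le Ct_k^{3/2}$ for all large $k$. $\square$

By Lemma 3.5, step 4 eventually selects the face with $A=I(\bar x)$ and $b_A=\bar x_A$. Fix a chart of this face with $\bar x=\chi(\bar y)$ and $\bar y\in U$, and put $\bar P=P(\bar x)$. Since $\bar x$ is a KKT point, Lemma 2.2(b) provides $\bar\xi$ with $\hat y(\bar\xi)=\bar y$ and $\hat g(\bar\xi)=0$.

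Estimates (2.2) and (2.3) give
$$
\begin{gathered}
\|p_k-\bar x\|+\|P_k-\bar P\|=O(\Delta_k),\qquad c(p_k)=O(\Delta_k^4),\\
p_k-\bar x=\bar P(p_k-\bar x)+O(\Delta_k^2).
\end{gathered}\tag{3.6}
$$
For small $s\in\operatorname{range}P_k$ we have $c(p_k+s)=O(\Delta_k^4+\|s\|^2)$. Hence
$$
\Pi(p_k+s)=p_k+s+O(\Delta_k^4+\|s\|^2),\qquad c(\Pi(p_k+s))=O(\Delta_k^{16}+\|s\|^8).\tag{3.7}
$$
The components of $\bar x$ outside $A$ lie strictly between their bounds. So for large $k$, no point built from $p_k$ by a small displacement is omitted. Those at distance $O(t_k)$ from $\bar x$ also pass the distance test in step 7. Since $\phi(x_k)$ eventually decreases to $r_v(\bar x)$,
$$
\phi(q)\ge\phi(x_{k+1})\ge r_v(\bar x)\qquad\text{for every candidate }q\text{ and all large }k.\tag{3.8}
$$
We first use (3.8) to exclude a kink, or infinite curvature, of $R$ at $\bar y$.

**Lemma 3.6.** *The matrix $\hat y'(\bar\xi)$ is invertible.*

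*Proof.* Suppose $\hat y'(\bar\xi)w=0$ with $w\ne0$. The vectors $(\bar Pe_j)_S$, $j\notin A$, span $\mathbb R^\ell$. After changing the sign of $w$ if necessary, one of them, $u=(\bar Pe_j)_S$, satisfies $w^Tu>0$.

Let $q_k=q_{k,j}(t_k)$ and $y_k=(q_k)_S$. By (3.6), (3.7) and (2.4),
$$
y_k=\bar y+t_ku+o(t_k),\qquad\phi(q_k)=R(y_k)+o(t_k^2).
$$
Fix $M>0$ and put $\xi_k=\bar\xi+Mt_kw$. Then $\hat y(\xi_k)=\bar y+o(t_k)$, so the formula for $\hat g$ gives $\hat g(\xi_k)=-Mt_kw+o(t_k)$.

Lemma 2.2(a) at $\bar\xi$ gives $R(\hat y(\xi_k))\le R(\bar y)+o(t_k^2)$. Applying it again at $\xi_k$ gives
$$
R(y_k)\le R(\bar y)+\big(C\|u\|^2-Mw^Tu+o(1)\big)t_k^2,
$$
with $C$ independent of $M$. For large $M$ this contradicts (3.8). $\square$

For $t>0$, let $\mathcal S_t=\{x:x_A=\bar x_A,\ \|x-\bar x\|\le t,\ \|c(x)\|\le t^4\}$.

**Lemma 3.7.** *There is a symmetric matrix $\bar H=\bar P\bar H\bar P$, invertible on $\operatorname{range}\bar P$, with the following properties.*

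*(a) As $x\to\bar x$ with $x_A=\bar x_A$,*
$$
\phi(x)=r_v(\bar x)+\tfrac12(x-\bar x)^T\bar H(x-\bar x)+o(\|x-\bar x\|^2)+O(\|c(x)\|).
$$

*(b) There are matrices $H_t=\bar PH_t\bar P$ and numbers $\omega(t)\ge t$, with $H_t\to\bar H$ and $\omega(t)\to0$ as $t\to0$, such that for small $t$*
$$
\|P(x)g-H_t(x-\bar x)\|\le C\omega(t)\,t\qquad(x\in\mathcal S_t,\ g\in\partial r_v(x)).
$$
*In particular, $\bar Pg=0$ for all $g\in\partial r_v(\bar x)$.*

*(c) We have $\sum_k\omega(s_k)^{\ell+2}<\infty$ for every positive sequence with $s_{k+1}\le s_k/2$.*

*Proof.* Put $Y=\hat y'(\bar\xi)$, $Q=\hat g'(\bar\xi)$ and $G=QY^{-1}$. These matrices are invertible by Lemma 3.6 and (G2).

The point $\bar\xi$ is isolated in the convex fiber $\hat y^{-1}(\bar y)$, so it is the whole fiber. By the boundedness in Lemma 2.2(c), $\hat y(\xi)\to\bar y$ forces $\xi\to\bar\xi$. Hence there is $K$ such that $\|\xi-\bar\xi\|\le K\|\hat y(\xi)-\bar y\|$ whenever $\hat y(\xi)$ is near $\bar y$. Define
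$$
\omega(t)=t+\omega_\Phi(\bar\xi,2Kt).
$$
Then $\omega(t)\to0$, and (c) follows from (G1).

The pair $(\hat y(\xi),\hat g(\xi))$ is a linear function of $(\xi,\Phi(\xi))$. A minimizing $\Lambda$ in the definition of $\omega_\Phi(\bar\xi,2Kt)$ tends to $\Phi'(\bar\xi)$ as $t\to0$. It therefore yields matrices $Y_t\to Y$ and $Q_t\to Q$ such that, for $\|\xi-\bar\xi\|\le2Kt$,
$$
\|\hat y(\xi)-\bar y-Y_t(\xi-\bar\xi)\|+\|\hat g(\xi)-Q_t(\xi-\bar\xi)\|\le C\omega(t)t .
$$
With $G_t=Q_tY_t^{-1}\to G$, we obtain
$$
\hat g(\xi)=G_t(\hat y(\xi)-\bar y)+O(\omega(t)t)\qquad\text{whenever }\|\hat y(\xi)-\bar y\|\le2t .\tag{3.9}
$$

If $R$ is differentiable at $y\in U$, Lemma 2.2(a) shows that $\nabla R(y)=\hat g(\xi)$ for every $\xi$ in the fiber over $y$. By (3.9), the gradients of the Lipschitz functions $u\mapsto(R(\bar y+tu)-R(\bar y))/t^2$ converge in $L^\infty$ on the unit ball to $u\mapsto Gu$. These functions vanish at zero, so they converge uniformly to a function with that gradient. Thus $G$ is symmetric, and
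$$
R(y)=R(\bar y)+\tfrac12(y-\bar y)^TG(y-\bar y)+o(\|y-\bar y\|^2).\tag{3.10}
$$

Let $E(y)=(\chi'(y)^T\chi'(y))^{-1}\chi'(y)^T$ and $\bar E=E(\bar y)$. Set $\bar H=\bar E^TG\bar E$ and $H_t=\bar E^TG_t\bar E$. If $x_A=\bar x_A$ and $y=x_S$, then (2.4) gives
$$
y-\bar y=\bar E(x-\bar x)+O(\|x-\bar x\|^2+\|c(x)\|),\qquad\phi(x)=R(y)+O(\|c(x)\|).\tag{3.11}
$$
Together with (3.10), this proves (a).

Now let $x\in\mathcal S_t$, so that $\|x-\chi(y)\|=O(t^4)$. Lemma 2.2(b) and (3.9) give
$$
\chi'(y)^Tg=G_t(y-\bar y)+O(\omega(t)t)=O(t).
$$
Moreover $P(x)=E(y)^T\chi'(y)^T+O(t^4)$ and $E(y)=\bar E+O(t)$. Combining these with (3.11) proves the estimate in (b). Taking $x=\bar x$ and $t\to0$ gives $\bar Pg=0$. $\square$

The lemma provides no rate for $H_t\to\bar H$. Step 5 does not need one, because it estimates $H_t$ at the scale of the current error.

**Lemma 3.8.** *We have $\varrho_k\to0$. For large $k$ with $\Delta_k>0$, also $C^{-1}\Delta_k\le\varrho_k\le C\Delta_k$. There is a constant $K_1$ such that, with $h_k=K_1\varrho_k$, for large $k$*
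$$
p_k\in\mathcal S_{h_k},\qquad M_k=H_{h_k}+\mathrm{Id}-\bar P+O(\omega(h_k)).\tag{3.12}
$$
*The limit $\bar M=\bar H+\mathrm{Id}-\bar P$ of $M_k$ is positive definite.*

*Proof.* Suppose $\Delta_k>0$. By (3.6), $p_k\in\mathcal S_{C\Delta_k}$, so Lemma 3.7(b) gives $P_k\tilde g_k=\bar H(p_k-\bar x)+o(\Delta_k)$. Hence $\|P_k\tilde g_k\|+\|p_k-x_k\|\le C\Delta_k$. Since $\bar H$ is invertible on $\operatorname{range}\bar P$, (3.6) also gives
$$
\Delta_k\le\|x_k-p_k\|+\|p_k-\bar x\|\le\|x_k-p_k\|+C\|P_k\tilde g_k\|+o(\Delta_k).
$$
This proves the two-sided bound. If $\Delta_k=0$, then $p_k=\bar x$ and $P_k\tilde g_k=0$, so $\varrho_k=t_k$. In both cases $\varrho_k\to0$ and $\Delta_k=O(\varrho_k)$.

By (3.6) and (3.7), for large $K_1$ the set $\mathcal S_{h_k}$ contains $p_k$ and the points
$$
q_{k,j}(\varrho_k)=p_k+\varrho_k\bar Pe_j+O(\varrho_k^2),\qquad j\notin A .
$$
Subtracting the estimates of Lemma 3.7(b) at these points gives $B_ke_j=H_{h_k}e_j+O(\omega(h_k))$. For $j\in A$ both columns vanish. This proves (3.12).

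The matrix $\bar M$ is symmetric and invertible. Suppose its smallest eigenvalue is $-\mu<0$. Then step 6 eventually chooses $s_k=t_ku_k$. The symmetric part of $M_k$ acts as the identity on $\ker P_k$, so $u_k\in\operatorname{range}P_k$ and $u_k^T\bar Hu_k\to-\mu$.

By (3.7), $z_k=\bar x+t_ku_k+o(t_k)$ and $c(z_k)=o(t_k^2)$. Lemma 3.7(a) gives $\phi(z_k)=r_v(\bar x)-\frac\mu2t_k^2+o(t_k^2)$, which contradicts (3.8). $\square$

**Lemma 3.9.** *There is $\mu>0$ such that, for all $x\in X$ near $\bar x$,*
$$
r_v(x)+C\|c(x)\|_1\ge r_v(\bar x)+\mu\|x-\bar x\|^2 .\tag{3.13}
$$
*Moreover, $\Delta_k^2\le C(\phi(x_k)-r_v(\bar x))$ for all large $k$.*

*Proof.* Let $i\in A$ and write $a_i=a_i(\bar x)$. Since $p_k-\bar x=o(t_k)$, the first Newton correction maps $p_k+t_k\sigma_ie_i$ to $\bar x+t_ka_i+o(t_k)$. The second moves this point by $O(t_k^2)$ and leaves a constraint violation $O(t_k^4)$. By (3.8),
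$$
0\le\frac{\phi(q_{k,i}(t_k))-r_v(\bar x)}{t_k}\longrightarrow r_v'(\bar x;a_i).
$$
By (G3) the limit is positive. By (2.1), there is $\mu_0>0$ with $g^Ta_i\ge\mu_0$ for all $g\in\partial r_v(\bar x)$ and $i\in A$.

Take $x\in X$ near $\bar x$. Put $x^\circ=\chi(x_S)$, $u=x-x^\circ$ and $\zeta=\sum_{i\in A}|x_i-\bar x_i|$. Then
$$
\|u\|\le C(\zeta+\|c(x)\|),\qquad\nabla c(\bar x)^Tu=c(x)+o(\|u\|).
$$
Using (2.2) and $\bar Pg=0$, we obtain $g^Tu\ge\mu_0\zeta-C\|c(x)\|-o(\|u\|)$ uniformly in $g\in\partial r_v(\bar x)$.

By Lebourg's mean value theorem [22, Theorem 2.3.7], $r_v(x)-r_v(x^\circ)=\tilde g^Tu$ for a subgradient $\tilde g$ at a point between $x^\circ$ and $x$. The distance from $\tilde g$ to $\partial r_v(\bar x)$ tends to zero as $x\to\bar x$. Hence
$$
r_v(x)\ge r_v(x^\circ)+\tfrac12\mu_0\zeta-C\|c(x)\| .
$$
By Lemma 3.8, the matrix $G$ in (3.10) is positive definite, so $r_v(x^\circ)\ge r_v(\bar x)+C^{-1}\|x^\circ-\bar x\|^2$. Since $\|x-\bar x\|^2\le2\|x^\circ-\bar x\|^2+C(\zeta+\|c(x)\|)$, inequality (3.13) follows.

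Finally, (3.4) gives $\kappa\|c(x_k)\|_1\le\phi(x_k)-r_v(\bar x)$. Inserting this into (3.13) proves the last assertion. $\square$

**Theorem 3.10.** *Let Assumption 2.1 hold, and consider a run of Algorithm 1 that satisfies Assumption 3.1. This includes every run whose accumulation points are feasible and satisfy LICQ.*

*(a) For every $v$, each accumulation point is a KKT point of (1.1).*

*(b) There is a Lebesgue null set, depending only on $r$, $c$ and $X$, such that the following holds for every $v$ outside it. The sequence $\{x_k\}$ converges to a strict local minimizer $\bar x$ with quadratic growth. With $\ell=n-m-|I(\bar x)|$, either $x_k=\bar x$ for all large $k$, or for some $k_0$*
$$
\sum_{k\ge k_0}\left(\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\right)^{\ell+2}<\infty .\tag{3.14}
$$
*In particular, the convergence is Q-superlinear, and $\|x_k-\bar x\|\le k^{-k/(\ell+2)}$ for all large $k$. As $\varepsilon\to0$, the number of oracle calls needed for $\|x_k-\bar x\|\le\varepsilon$ is at most*
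$$
(1+o(1))\,(2n+3)(\ell+2)\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
$$

*Proof.* Part (a) is Lemma 3.4. For (b), let $v$ be generic, as in Proposition 2.4. Convergence and quadratic growth follow from Lemmas 3.5 and 3.9.

If $\Delta_k=0$ for some sufficiently large $k$, then $\phi$ equals $r_v(\bar x)$ at all later iterates. These iterates equal $\bar x$ by Lemma 3.9. So assume $\Delta_k>0$ for all large $k$, and put $\omega_k=\omega(h_k)$. By Lemma 3.8, $h_k$ is comparable to $\Delta_k$, so $\Delta_k=O(\omega_k)$.

By the same lemma, step 6 eventually takes $s_k=-M_k^{-1}P_k\tilde g_k\in\operatorname{range}P_k$, and $M_k^{-1}$ is bounded. Lemma 3.7(b) and (3.12) give
$$
P_k\tilde g_k=H_{h_k}(p_k-\bar x)+O(\omega_k\Delta_k)=M_k\bar P(p_k-\bar x)+O(\omega_k\Delta_k).
$$
With (3.6), this yields $s_k=\bar x-p_k+O(\omega_k\Delta_k)$. Then (3.7) gives
$$
z_k-\bar x=O(\omega_k\Delta_k),\qquad c(z_k)=O(\Delta_k^8).
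$$
Thus $z_k$ is a candidate. By Lemma 3.9, (3.8) and Lemma 3.7(a),
$$
\Delta_{k+1}^2\le C\big(\phi(z_k)-r_v(\bar x)\big)\le C\omega_k^2\Delta_k^2 .
$$
Hence $\Delta_{k+1}/\Delta_k\to0$. It follows that $h_{k+1}\le h_k/2$ for large $k$, and Lemma 3.7(c) proves (3.14).

Increase $k_0$ until the sum in (3.14) is at most $\frac12$. The inequality between arithmetic and geometric means gives
$$
(\Delta_k/\Delta_{k_0})^{\ell+2}\le\big(2(k-k_0)\big)^{-(k-k_0)}\le2^{-(k-k_0)}(3k)^{k_0}\,k^{-k}.
$$
The factor in front of $k^{-k}$ tends to zero, which proves the rate. The count of oracle calls follows from the cost per iteration and Lemma 3.2. $\square$

### 3.3 Application to two-stage stochastic optimization

Suppose the scenario recourse functions share a Lipschitz constant and an upper-$C^2$ constant. Then their expectation is upper-$C^2$, and Theorem 3.10 applies for any probability distribution, given exact oracle answers. Such an expectation need not be semialgebraic, even when every scenario is.

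For smooth constraints, the classical argument of [9] also removes LICQ for almost every right-hand side.

**Corollary 3.11.** *Let $c$ be of class $C^{n+1}$, and replace the equality constraint by $c(x)=c_E$. For almost every $c_E$, and then for almost every $v$, the conclusions of Theorem 3.10(b) hold for every run whose accumulation points are feasible.*

*Proof.* By Sard's theorem, almost every $c_E$ is a regular value of the restriction of $c$ to each of the finitely many sets $\{x\in O:x_A=b_A\}$. Then LICQ holds at all feasible points, and Lemma 3.3 applies. $\square$

If the cost is prescribed, one can add to it a vector drawn uniformly from a ball of radius $\delta$. Theorem 3.10(b) then applies almost surely. The limit is feasible and has KKT residual at most $\delta$ for the prescribed cost.

## 4 Examples and optimality of the rate

The first two examples show that the method of [1], without the refinement stage, does not satisfy Theorem 3.10(b). Both use $X=[0,1]^2$ and no equality constraints.

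**Example 1.** Let $r(x)=\frac12x_1^2+x_2^2$, $v\in(-1,0)\times(-2,0)$ and $\alpha=3$. Every step is accepted, and the two components of the error are multiplied by $\frac23$ and $\frac13$. The rate is exactly linear on an open set of costs.

**Example 2.** Let $r(x)=\min\{x_1+x_2,\,3x_1-x_2\}$, $\|v\|_\infty<\frac12$ and $\alpha=\frac12$. From $(1,\frac12)$ the first step reaches the origin. If the oracle returns $(1,1)+v$ there, the method stops, although $(0,1)$ is a feasible descent direction.

**Example 3.** For $r(x)=(x-\frac12)^4$ on $[0,1]$ and $v=0$, the only KKT point lacks quadratic growth. So the exceptional set in Theorem 3.10(b) cannot be omitted.

We now show that the order of the oracle bound is optimal. A *first-order algorithm* chooses its $N$th query $x_N\in X$ as a Borel function of $v$, the earlier oracle answers, and an optional random seed. Requiring it to query its estimates of the solution at most doubles the number of calls.

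**Theorem 4.1.** *Let $X=[0,1]$ and $m=0$. For every first-order algorithm there is a function $r$, with $r'$ Lipschitz and $\frac12\le r''\le\frac32$ almost everywhere, that has the following property. For almost every $v\in(-1,0)$ and almost every seed, the minimizer $\bar x$ of (1.1) is never queried, and*
$$
|x_N-\bar x|\ge N^{-7N}\qquad\text{for all large }N .
$$
*Thus accuracy $\varepsilon$ requires at least $(\frac17-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ calls.*

*Proof.* Let $l_j=(j!)^{-6}$. For each $j\ge1$, divide $[0,1)$ into half-open cells of length $l_j$, called the cells of level $j$. These partitions are nested. Give every cell an independent coefficient, uniform on $[-1,1]$, and let $\varsigma_j(x)$ be the coefficient of the level-$j$ cell containing $x$. Define $r(0)=0$ and
$$
r'(x)=x+\sum_{j\ge1}\frac{l_j}{24j^2}\,\varsigma_j(x)\sin\frac{2\pi x}{l_j},
$$
with $r'(x)=x$ outside $[0,1)$.

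Each term is continuous, and the series has Lipschitz constant at most $\pi^3/72<\frac12$. Hence $r$ has the stated regularity, and $r'(\bar x)=-v$. The sine has mean zero on each cell, so a coefficient affects $r$ and $r'$ only inside its own cell.

Fix $v$ and the seed. Let $\mathcal C_j$ be the level-$j$ cell containing $\bar x$. It depends only on the coefficients of levels below $j$, since all other terms vanish at the grid points of level $j$. Let $T_j\in\{1,2,\dots,\infty\}$ be the first time a query lies in $\mathcal C_j$, and let $u_j=x_{T_j}$ when $T_j<\infty$. Consider the event
$$
\mathcal E_j=\big\{T_j<\infty,\quad|\sin(2\pi u_j/l_j)|\ge j^{-2},\quad u_j\in\mathcal C_{j+1}\big\}.
$$

Condition first on the levels below $j$, and then on all remaining coefficients except that of $\mathcal C_j$. This determines $T_j$ and $u_j$, because the earlier queries lie outside $\mathcal C_j$. If the first two conditions of $\mathcal E_j$ hold, then $r'(u_j)$ is an affine function of the remaining coefficient, with slope at least $l_j/(24j^4)$ in modulus. The third condition forces $|r'(u_j)+v|\le\frac32l_{j+1}$. Therefore
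$$
\mathbb P(\mathcal E_j)\le36j^4\,l_{j+1}/l_j\le36/j^2 .
$$
By the Borel–Cantelli lemma and Fubini's theorem, we can fix the coefficients so that only finitely many $\mathcal E_j$ occur for almost every $v$ and seed.

The set of $x\in[0,1]$ with $|\sin(2\pi x/l_j)|<2j^{-2}$ has measure $O(j^{-2})$, and $r'$ is bi-Lipschitz. So for almost every $v$ we also have
$$
|\sin(2\pi\bar x/l_j)|\ge2j^{-2}\qquad\text{for all large }j.\tag{4.1}
$$
Suppose $T_{j+1}=T_j<\infty$ for a large $j$. Then $u_j\in\mathcal C_{j+1}$, and (4.1) gives
$$
|\sin(2\pi u_j/l_j)|\ge2j^{-2}-2\pi(j+1)^{-6}\ge j^{-2}.
$$
Thus $\mathcal E_j$ occurs. Consequently there is $j_0$ such that $T_{j+1}\ge T_j+1$ for all $j\ge j_0$, and we may take $j_0$ large enough that (4.1) holds for these $j$.

It follows that $x_N\notin\mathcal C_j$ for $j=N+j_0$. By (4.1), $\bar x$ is at distance at least $l_j/(\pi j^2)$ from the endpoints of $\mathcal C_j$. Hence $|x_N-\bar x|\ge j^{-6j-2}/\pi>0$, and this exceeds $N^{-7N}$ for large $N$. $\square$

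## 5 Conclusions

Under the hypotheses that give KKT accumulation points in [1], the refined method converges to a strict local minimizer at the rate $k^{-k/(\ell+2)}$ for almost every linear cost. The resulting oracle bound has the optimal order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

The result is asymptotic: the iteration from which the rate applies depends on the problem and on the run. We have not determined the optimal dependence on the dimension, and we have not tested the method numerically.

## Appendix A: Proof of Lemma 2.3

Differentiability almost everywhere is Rademacher's theorem. The remaining assertion is local, so we may assume that $\Phi$ has compact support and Lipschitz constant $L_\Phi>0$.

Let $\Lambda_t$ be the convolution of $\Phi'$ with the Gaussian density whose Fourier transform is $\exp(-t^2\|\eta\|^2)$. Put
$$
D_t(\xi,u)=\frac{\Phi(\xi+tu)-\Phi(\xi)}t-\Lambda_t(\xi)u,\qquad\|u\|\le1 .
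$$
The Fourier transform of $D_t(\cdot,u)$ is $\hat\Phi(\eta)/t$ times
$$
\exp(\mathrm it\,u^T\eta)-1-\mathrm it\,(u^T\eta)\exp(-t^2\|\eta\|^2).
$$
This factor has modulus at most $3\min\{t^2\|\eta\|^2,1\}$, and $\int_0^\infty\min\{t^4\|\eta\|^4,1\}\,t^{-3}dt=\|\eta\|^2$. Plancherel's theorem therefore gives
$$
\int_{\mathbb R^\ell}\int_0^\infty\int_{\|u\|\le1}\|D_t(\xi,u)\|^2\,du\,\frac{dt}t\,d\xi\le C\|\Phi'\|_{L^2}^2<\infty .
$$

The map $D_t(\xi,\cdot)$ is $2L_\Phi$-Lipschitz and vanishes at zero. Let $M\le2L_\Phi$ be its largest norm on the unit ball. Its norm is at least $M/2$ within distance $M/(4L_\Phi)$ of a maximizer. That part of the unit ball has volume at least $M^\ell/C$. Hence
$$
\omega_\Phi(\xi,t)^{\ell+2}\le M^{\ell+2}\le C\int_{\|u\|\le1}\|D_t(\xi,u)\|^2\,du .
$$
So $\int_0^\infty\omega_\Phi(\xi,t)^{\ell+2}\,dt/t$ is finite for almost every $\xi$.

For $s\le t\le2s$, the definition gives $\omega_\Phi(\xi,s)\le2\omega_\Phi(\xi,t)$. If $s_{k+1}\le s_k/2$, the intervals $[s_k,2s_k)$ are disjoint. Thus $\sum_k\omega_\Phi(\xi,s_k)^{\ell+2}$ is at most $2^{\ell+2}/\log2$ times the last integral. $\square$

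## References

1. J. Wang and C. G. Petra. A simplified nonsmooth nonconvex bundle method with applications to security-constrained ACOPF problems. arXiv:2203.17215, 2022.
2. J. Wang and C. G. Petra. An optimization algorithm for nonsmooth nonconvex problems with upper-$C^2$ objective. arXiv:2204.09631, 2022.
3. J. Wang and C. G. Petra. Local convergence of a sequential quadratic programming method for a class of nonsmooth nonconvex objectives. arXiv:2310.19286, 2023.
4. C. Kanzow and L. Lehmann. A nonmonotone descent method for optimization problems defined by upper-$\mathcal C^2$ functions over submanifolds. arXiv:2605.26909, 2026.
5. C. Kanzow, J. Krüger and L. Lehmann. Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems. arXiv:2609.02517, 2026.
6. L. Qi and J. Sun. A nonsmooth version of Newton's method. *Math. Program.* 58, 1993.
7. R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Math. Program.* 104, 2005.
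8. A. Rodomanov and Y. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.* 194, 2022.
9. J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.
10. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.
11. D. Davis and L. Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.
12. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
13. F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.* 22, 1976.
14. J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 1985.
15. F. Facchinei, A. Fischer and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.* 9, 1998.
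16. A. Beck and N. Hallak. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. *SIAM J. Optim.* 30, 2020.
17. J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, 1970.
18. J. J. Moré and D. C. Sorensen. On the use of directions of negative curvature in a modified Newton method. *Math. Program.* 16, 1979.
19. J. Nocedal and S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.
20. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.
21. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.
22. F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.
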